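\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\prj}{prj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf The Weakest Separable Condition for\\
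Consistent Approximations of Tame Composite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}\quad We determine how far sufficient conditions for consistent approximations in composite optimization can be relaxed. A problem with a convex set of basic constraints is called robust if all approximations obeying the standing convergence assumptions of Royset's framework are weakly consistent. For a smooth inner mapping, robustness is equivalent to a Slater-type property together with essentiality of the zeros of a reduced system of equations. This exact condition is not separable: for every $s$, we construct quadratic equations of which $s$ independent copies are robust, while $s+1$ copies become infeasible under arbitrarily small affine perturbations. A condition on Brouwer degrees is both sufficient and separable. Using Nishida's nilpotence theorem, we show that it is the weakest such condition for smooth tame problems, polynomial ones included. For nonsmooth tame problems, it is the weakest among those that admit the constraint $t^3=0$. Without tameness there is no weakest separable condition, even for $C^\infty$ mappings.

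\section{Introduction}

The functions in an equality constraint are often known only approximately. They may come from estimation, quadrature, or smoothing, and weak interactions between subsystems may have been left out. Since equations have no slack, such errors can eliminate feasible points and thereby change minimizers and minimum values. Which problems are immune to this effect? If several unrelated problems are immune, is the same true of the problem that solves them simultaneously?

In this paper, we address these questions for the problem $\cP=(X,h,F)$ given by
\begin{equation}\label{eq:actual}
\mathop{\rm minimize}_{x\in\R^n}\ \phi(x)=\iota_X(x)+h\big(F(x)\big).
\end{equation}
Throughout, $X\subset\R^n$ is nonempty, closed, and convex; $h:\R^m\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), and convex; and $F=(f_1,\dots,f_m)$ is locally Lipschitz continuous (lLc). Royset \cite{Roy} pairs $\phi$ with the optimality condition $0\in S(x,y,z)$, where
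\[
S(x,y,z)=\{F(x)-z\}\times\big(\partial h(z)-y\big)\times\Big(\sum\nolimits_{i=1}^m y_i\con\partial f_i(x)+N_X(x)\Big).
\]
Problems $(X^\nu,h^\nu,F^\nu)$, with corresponding $\phi^\nu$ and $S^\nu$, are \emph{weakly consistent approximations} if $\phi^\nu$ epi-converges to $\phi$ and the outer limit of $\gph S^\nu$ lies in $\gph S$. They are \emph{consistent} if, moreover, $\gph S^\nu$ set-converges to $\gph S$. Theorem 2.4 of \cite{Roy} derives weak consistency from standing convergence assumptions on the three components and any one of five further conditions. None of the five allows an error in a function that enters an equality constraint. One such situation, involving neural networks, is treated separately in \cite[Sec.~5]{Roy}.

We call $\cP$ \emph{robust} when the standing assumptions alone imply weak consistency. For smooth $F$, Theorem \ref{t:exact} gives a necessary and sufficient condition for robustness. Unlike the Mangasarian--Fromovitz qualification, this condition is not inherited by separable sums, and the failure can be delayed arbitrarily. Theorem \ref{t:quad} produces, for each $s$, a system of quadratic equations with a unique solution such that $s$ copies in independent variables are robust, but arbitrarily small changes of linear and constant coefficients make $s+1$ copies infeasible.

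One would therefore like to know the weakest sufficient condition that does pass to separable sums. For tame problems, which include all those with semialgebraic $F$, Corollary \ref{c:weakest} identifies it as a condition on local Brouwer degrees. If $F$ may be nonsmooth, the comparison is with conditions that admit the single equation $t^3=0$. Theorem \ref{t:wild} shows that no weakest condition exists when tameness is dropped. Our results concern conditions on the actual problem. They do not subsume those parts of \cite[Thm.~2.4]{Roy} that restrict the approximations to be exact or one-sided, or that allow a fixed nonconvex $X$. We also do not characterize robustness of an individual problem with nonsmooth $F$.

Earlier conditions for epi-convergence of composite functions are sufficient ones; see \cite[Chap.~7]{RW} and \cite{BH}, where $F$ is fixed and smooth. Subsequent developments cover non-Lipschitz inner functions \cite{LC}, Lagrangians and dual functions \cite{DR}, and convergence of stationary points under a constraint qualification \cite{OR}. Stability of perturbed constraints under such a qualification goes back to Robinson \cite{Rob}. The Mangasarian--Fromovitz qualification is even necessary if a compact feasible set is to keep its homeomorphism type \cite{GJR}, but consistency asks for less.

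The closest work is topological. Essential zeros originate in dimension theory and fixed-point theory \cite{HW,Fort}. For square systems, the degree is a complete test for solvability under small continuous perturbations \cite{FRZ}. Franek and Kr\v{c}\'al \cite{FK1,FK2} treat underdetermined systems through extensions of mappings into spheres, with the Hopf mapping among their examples; Proposition \ref{p:test} is a local version of this known principle. It is also known that products of essential mappings can be inessential. Holszty\'nski \cite{Hol} proves a product theorem for mappings of orientable manifolds into cubes of the same dimension and accompanies it with counterexamples. Related issues arise for stable equilibria of games \cite{Mer}. Our contributions are the exact criterion when sets, convex functions, and gradients are approximated together, the necessity of the degree condition under separability, and the quadratic examples with prescribed thresholds.

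Section 2 develops the conditions and Section 3 illustrates them. Section 4 treats separable sums, Section 5 constructs the quadratic systems, and Section 6 gives an error estimate that is independent of the number of copies.

\medskip
\noindent{\bf Terminology.} We follow \cite{RW} for set-convergence, epi-convergence, subgradients $\partial f$, and normal cones $N_X$. The indicator $\iota_X$ is $0$ on $X$ and $\infty$ elsewhere. Norms are Euclidean, $\B(x,\rho)$ is a closed ball, and $\Sp^{k-1}\subset\R^k$ is the unit sphere. We write $\con$, $\aff$, and $\ri$ for convex hull, affine hull, and relative interior. \emph{Smooth} means continuously differentiable. The product of two mappings is $(G_1\times G_2)(x_1,x_2)=(G_1(x_1),G_2(x_2))$, and $G^{\times s}$ has $s$ factors $G$. The \emph{separable sum} of two problems is
\[
\cP_1\oplus\cP_2=\big(X_1\times X_2,\ (z_1,z_2)\mapsto h_1(z_1)+h_2(z_2),\ F_1\times F_2\big),
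\]
and $s\cP$ is the sum of $s$ copies of $\cP$. The system $G(x)=0$ is identified with $[G]=(\R^n,\iota_{\{0\}},G)$. In particular, $\cC=[t\mapsto t^3]$.

Standard algebraic topology can be found in \cite{Hat} and facts about retracts in \cite{Bor}. A mapping $g:\Sp^{k+d}\to\Sp^k$ has a \emph{stable class} in the $d$th stable homotopy group of spheres $\pi_d^{\rm st}$. This class is zero exactly when all sufficiently high suspensions of $g$ are null-homotopic. The stable class of a join $g_1*g_2$ is, up to sign, the product of the two classes. We rely on the following results.
\begin{itemize}
\item[(T1)] (Freudenthal; \cite[Cor.~4.24]{Hat}) The map $\pi_{k+d}(\Sp^k)\to\pi_d^{\rm st}$ is bijective if $k\ge d+2$.
\item[(T2)] (Nishida \cite{Nis}) If $d>0$, then every element of $\pi_d^{\rm st}$ has a vanishing power.
\item[(T3)] (\cite{Toda62}) The stable class $\eta$ of the Hopf mapping satisfies $\eta^3\ne0$, and $\pi_4^{\rm st}=0$.
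\item[(T4)] (Toda \cite{Toda59}; see also \cite{LR}) For each odd prime $p$, there is $\beta_1\in\pi^{\rm st}_{2p^2-2p-2}$ of order $p$ with $\beta_1^{p-1}\neq0$.
\end{itemize}

\section{Robust Problems}

The first definition collects the standing assumptions of \cite[Thm.~2.4]{Roy}. Approximating problems are subject to the same requirements as \eqref{eq:actual}; in particular, $X^\nu$ is convex.

\begin{definition}[robustness]
The problems $(X^\nu,h^\nu,F^\nu)$, $\nu\in\N$, are \emph{admissible} for $\cP$ if $X^\nu$ set-converges to $X$, $h^\nu$ epi-converges to $h$, and the following holds for each $i$. Whenever $x^\nu\in X^\nu$ converges to $x$ and $v^\nu\in\partial f_i^\nu(x^\nu)$, one has $f_i^\nu(x^\nu)\to f_i(x)$, the sequence $v^\nu$ is bounded, and its cluster points lie in $\con\partial f_i(x)$. The problem $\cP$ is \emph{robust} if every admissible sequence is weakly consistent.
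\end{definition}

The proof of \cite[Thm.~2.4]{Roy} shows that admissibility by itself gives the outer inclusion for $\gph S^\nu$, as well as $\liminf\phi^\nu(x^\nu)\ge\phi(x)$ whenever $x^\nu\to x$. Thus, $\cP$ is robust if and only if every admissible sequence satisfies
\begin{equation}\label{eq:inner}
\epi\phi\subset\mathop{\rm LimInn}\,(\epi\phi^\nu).
\end{equation}
When $F$ and $F^\nu$ are smooth, the same proof gives set-convergence of $\gph S^\nu$, so robustness then yields full consistency.

A subsequence argument shows that, for an admissible sequence and any $\rho$,
\begin{equation}\label{eq:unif}
\sup\big\{\|F^\nu(x)-F(x)\|\ \big|\ x\in X^\nu\cap\B(0,\rho)\big\}\to0.
\end{equation}
If $F$ is smooth, then the subgradients of $f_i^\nu-f_i$ likewise tend to zero uniformly on these convex sets. By Lebourg's mean value theorem \cite[Thm.~2.3.7]{Cla}, so does the Lipschitz constant of $F^\nu-F$ on them.

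Next, we isolate the equations hidden in $h$. Let $M=\aff X$ and $q=m-\dim(\dom h)$, and fix an affine surjection $\Pi:\R^m\to\R^q$ with $\Pi^{-1}(0)=\aff(\dom h)$. The \emph{equality mapping} and the set of \emph{strictly feasible points} are
\[
E=\Pi\circ F|_M:M\to\R^q\qquad\text{and}\qquad Z=\big\{x\in\ri X\ \big|\ F(x)\in\ri(\dom h)\big\}.
\]
The set $Z$ is relatively open in $E^{-1}(0)$, and $\phi$ is continuous relative to $Z$. We say that $W\subset Z$ is \emph{$\phi$-dense} if each $x\in\dom\phi$ is the limit of points $x^k\in W$ with $\phi(x^k)\to\phi(x)$. If $Z$ is $\phi$-dense, then so is every dense subset of $Z$.

\begin{definition}[essential zeros and degree condition]
A zero $\bar x$ of a continuous mapping $G$ is \emph{inessential} if, on some compact neighborhood of $\bar x$, $G$ is a uniform limit of continuous mappings without zeros. Otherwise it is \emph{essential}.

A point $\bar x\in Z$ is a \emph{crossing point} if there is a $q$-dimensional affine subspace $A\subset M$ through $\bar x$ such that $\bar x$ is an isolated zero of $E|_A$ with nonzero local Brouwer degree. (If $q=0$, then all points of $Z$ are crossing points.) The problem $\cP$ satisfies the \emph{degree condition} if its crossing points are $\phi$-dense.
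\end{definition}

\begin{proposition}[conditions for lLc mappings]\label{p:basic}
Each of the following statements implies the next:
\begin{enumerate}
\item[\rm(a)] $\cP$ satisfies the degree condition.
\item[\rm(b)] The essential zeros of $E$ in $Z$ are $\phi$-dense.
\item[\rm(c)] $\cP$ is robust.
\item[\rm(d)] $Z$ is $\phi$-dense.
\end{enumerate}
\end{proposition}
\begin{proof}
Crossing points are essential zeros by homotopy invariance of the degree, so (a) implies (b).

For the second implication, fix an admissible sequence, $\bar x\in Z$, and $\epsilon>0$. Choose a simplex $\Delta\subset\dom h$, of the same dimension as $\dom h$, such that $F(\bar x)\in\ri\Delta$ and its vertices satisfy $h(z_j)<\phi(\bar x)+\epsilon$. Epi-convergence provides $z_j^\nu\to z_j$ with $h^\nu(z_j^\nu)\le\phi(\bar x)+\epsilon$ for large $\nu$. Since the $z_j$ are affinely independent, there are affine mappings $U^\nu:\R^m\to\R^m$ converging to the identity with $U^\nu z_j=z_j^\nu$. For large $\nu$, they are invertible and convexity gives $h^\nu\le\phi(\bar x)+\epsilon$ on $U^\nu(\Delta)$. The same argument for $\iota_X$ provides affine $T^\nu:\R^n\to\R^n$ converging to the identity and a closed ball $B\subset M$ around $\bar x$ with $T^\nu(B)\subset X^\nu$.

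Let $O\subset\R^m$ be an open neighborhood of $F(\bar x)$ with $O\cap\Pi^{-1}(0)\subset\Delta$. Shrink $B$ so that its radius is at most $\epsilon$ and $F(B)\subset O$. By \eqref{eq:unif}, the mappings $(U^\nu)^{-1}\circ F^\nu\circ T^\nu$ converge to $F$ uniformly on $B$, and thus eventually send $B$ into $O$. Hence,
\begin{equation}\label{eq:Enu}
E^\nu=\Pi\circ(U^\nu)^{-1}\circ F^\nu\circ T^\nu
\end{equation}
converges to $E$ uniformly on $B$ and, for large $\nu$,
\begin{equation}\label{eq:transfer}
x\in B,\ \ E^\nu(x)=0\quad\Longrightarrow\quad\phi^\nu(T^\nu x)\le\phi(\bar x)+\epsilon.
\end{equation}
If $\bar x$ is essential, then $E^\nu$ has a zero in $B$ for all large $\nu$. Therefore,
\[
\limsup\,\dist\big((\bar x,\phi(\bar x)),\epi\phi^\nu\big)\le2\epsilon.
\]
As $\epsilon$ is arbitrary, $(\bar x,\phi(\bar x))$ belongs to the inner limit in \eqref{eq:inner}. That limit is a closed epigraph, so (b) implies \eqref{eq:inner}.

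Finally, assume (c). Take $x_0\in\ri X$, $z_0\in\ri(\dom h)$, and
\[
X^\nu=(1-\tfrac1\nu)X+\tfrac1\nu x_0,\qquad D^\nu=(1-\tfrac1\nu)\cl(\dom h)+\tfrac1\nu z_0.
\]
The problems $(X^\nu,h+\iota_{D^\nu},F)$ are admissible, because $h$ is lsc and $(1-\frac1\nu)z+\frac1\nu z_0$ is a recovery sequence at $z\in\dom h$. Moreover, $\dom\phi^\nu\subset Z$ and $\phi^\nu=\phi$ on $\dom\phi^\nu$. Now (d) follows from \eqref{eq:inner} and the lower semicontinuity of $\phi$.
\end{proof}

To disprove robustness, we perturb only the equations. Let $L$ be a right inverse of the linear part of $\Pi$. For lLc $R^\nu:M\to\R^q$, the mapping $F^\nu=F+L\circ R^\nu\circ\prj_M$ has $E+R^\nu$ as its equality mapping. The problems $(X,h,F^\nu)$ are admissible if, on bounded sets, $R^\nu$ tends to zero uniformly and its Lipschitz constant tends to zero. We then say that the $R^\nu$ are \emph{Lipschitz small}. Consequently,
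\begin{equation}\label{eq:obstruct}
\parbox{0.8\textwidth}{$\cP$ is not robust if there are Lipschitz small $R^\nu$ such that $E+R^\nu$ has no zero in a fixed neighborhood of some point of $Z$.}
\end{equation}
The definition of an inessential zero gives no control of derivatives. The next proposition supplies it.

\begin{proposition}[removal of zeros]\label{p:remove}
Suppose that $\bar x$ is an inessential zero of an lLc mapping $G$. Then there are a neighborhood $V$ of $\bar x$ and mappings $R^\nu$, supported in a prescribed ball around $\bar x$ and having a common Lipschitz constant, such that $R^\nu\to0$ uniformly and $G+R^\nu$ has no zero in $V$. If $G$ is smooth and $\nabla G$ vanishes at all zeros of $G$ near $\bar x$, then the $R^\nu$ can be taken smooth and Lipschitz small.
\end{proposition}
\begin{proof}
Let $B$ be a small closed ball around $\bar x$ on which $G$ is a uniform limit of mappings without zeros. Fix a smooth function $\zeta$ that is supported in the interior of $B$ and equals $1$ on a neighborhood $V$ of $\bar x$. On the range space, fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $\B(0,1)$ and $0$ outside $\B(0,2)$.

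For $\epsilon>0$, the Weierstrass theorem provides a polynomial mapping $G_\epsilon$ that has no zero in $B$ and satisfies $\|G_\epsilon-G\|<\epsilon$ there. Choose $\delta>0$ such that $\delta G_\epsilon$ and its Jacobian have norm at most $\epsilon$ on $B$. Set
\[
\Psi_\epsilon(z)=\chi(z/\epsilon)z,\qquad R_\epsilon=\zeta\,\big(\delta G_\epsilon-\Psi_\epsilon\circ G\big).
\]
On $V$, one has $G+R_\epsilon=(1-\chi(G/\epsilon))G+\delta G_\epsilon$. Where $\|G\|\le\epsilon$, this equals $\delta G_\epsilon\ne0$. Elsewhere, its inner product with $G$ is positive. Thus, it has no zero in $V$.

Since $\|\Psi_\epsilon\|\le2\epsilon$ and $\nabla\Psi_\epsilon$ is bounded independently of $\epsilon$, the first claim follows with $\epsilon=1/\nu$. In the smooth case, $\nabla(\Psi_\epsilon\circ G)$ is bounded on $B$ by a constant times $\max\{\|\nabla G(x)\|\mid x\in B,\ \|G(x)\|\le2\epsilon\}$. This maximum tends to zero by compactness.
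\end{proof}

For smooth $F$, we close the gap in Proposition \ref{p:basic} by a Lyapunov--Schmidt reduction. Let $Z^\star$ consist of the points of $Z$ near which the rank of $\nabla E$ is constant \emph{on $Z$}. The rank is lsc and takes finitely many values, so $Z^\star$ is open and dense in $Z$. Suppose that the rank at $\bar x\in Z^\star$ is $r$. Write $E=(E',E'')$, where $E'$ consists of $r$ components with independent gradients at $\bar x$. There are smooth local coordinates $(u,v)$ on $M$, centered at $\bar x$, with $u=E'$. We call
\[
\widehat E(v)=E''(0,v)\in\R^{q-r}
\]
a \emph{reduced mapping} at $\bar x$. Its zeros correspond to the points of $Z$ near $\bar x$. By constancy of the rank, $\nabla\widehat E$ vanishes at all of them. If $r=q$, then these zeros are trivially essential.

\begin{theorem}[exact condition]\label{t:exact}
If $F$ is smooth, then the following are equivalent:
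\begin{enumerate}
\item[\rm(a)] $\cP$ is robust.
\item[\rm(b)] Every admissible sequence with smooth $F^\nu$ is consistent.
\item[\rm(c)] $Z$ is $\phi$-dense, and the origin is an essential zero of every reduced mapping at every point of $Z^\star$.
\item[\rm(d)] The points of $Z^\star$ at which some reduced mapping has an essential zero at the origin are $\phi$-dense.
\end{enumerate}
\end{theorem}
\begin{proof}
We have already noted that (a) implies (b), and (c) implies (d) because $Z^\star$ is dense in $Z$.

Assume (b). The last part of the proof of Proposition \ref{p:basic} uses $F^\nu=F$, so $Z$ is $\phi$-dense. Suppose that a reduced mapping $\widehat E$ at $\bar x$ has an inessential zero at the origin. Proposition \ref{p:remove} yields smooth, Lipschitz small $R^\nu$ such that $\widehat E+R^\nu$ has no zero in a fixed neighborhood of the origin. Add $(0,\zeta(u)R^\nu(v))$ to $E$, where $\zeta$ is smooth, has small support, and equals $1$ near $0$. A zero of the sum must have $u=0$, so there is none near $\bar x$. The construction behind \eqref{eq:obstruct} now contradicts (b).

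Assume (d), and let $\bar x$ be one of the points described there. Fix an admissible sequence and $\epsilon>0$, and construct $B$ and $E^\nu$ as in \eqref{eq:Enu}. With $\Pi^\nu=\Pi\circ(U^\nu)^{-1}$, we have
\[
E^\nu-E=\big(\Pi^\nu\circ F^\nu\circ T^\nu-\Pi^\nu\circ F\circ T^\nu\big)+\big(\Pi^\nu\circ F\circ T^\nu-\Pi\circ F\big).
\]
The Lipschitz constants of both terms on $B$ tend to zero: the first by the remark after \eqref{eq:unif}, and the second by continuity of $\nabla F$. Choose a product $B_u\times B_v$ of closed coordinate balls inside $B$ and write $E^\nu=(u+e_1^\nu,\,E''+e_2^\nu)$ on it. For large $\nu$, the mapping $u\mapsto-e_1^\nu(u,v)$ is a contraction of $B_u$, uniformly in $v\in B_v$. Its fixed point $u^\nu(v)$ is continuous in $v$ and tends to zero uniformly. Hence, $v\mapsto(E''+e_2^\nu)(u^\nu(v),v)$ converges uniformly to $\widehat E$ on $B_v$ and has a zero for all large $\nu$. This gives a zero of $E^\nu$ in $B$. The argument following \eqref{eq:transfer} then establishes (a).
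\end{proof}

It remains to recognize essential zeros. Consider a continuous mapping $G(a,b)$ from a neighborhood of the origin in $\R^d\times\R^c$ into $\R^q$, $q\ge1$. We say that it is in \emph{normal form} if it vanishes exactly when $b=0$. For $c\ge1$, its \emph{sphere mapping} $g:\Sp^{c-1}\to\Sp^{q-1}$ is $g(b)=G(0,\rho b)/\|G(0,\rho b)\|$, whose homotopy class is the same for all small $\rho>0$. Through mappings that vanish only at the origin, $G(0,\cdot)$ can be deformed to $b\mapsto\|b\|g(b/\|b\|)$. It follows that the sphere mapping of a product is homotopic to the join of the sphere mappings.

\begin{proposition}[test for essential zeros]\label{p:test}
Let $G$ be continuous with values in $\R^q$, $q\geq1$.
\begin{enumerate}
\item[\rm(a)] If $B$ is a compact neighborhood of a zero $\bar x$ and $G:B\setminus G^{-1}(0)\to\R^q\setminus\{0\}$ is null-homotopic, then $\bar x$ is inessential.
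\item[\rm(b)] If $G$ is in normal form, then the origin is essential if and only if $c\ge1$ and $g$ is not null-homotopic.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), let $A=\{x\in B\mid\|G(x)\|\ge\epsilon\}$. By Borsuk's homotopy extension theorem, $G|_A$ has a continuous extension $\widetilde G:B\to\R^q\setminus\{0\}$. The mapping $\max\{\|G\|,\epsilon\}\widetilde G/\|\widetilde G\|$ has no zero and is within $2\epsilon$ of $G$.

In (b), the case $c=0$ means that $G$ vanishes identically. For $c\ge1$, let $B$ be a product of two balls of radius $\rho$. The set $B\setminus G^{-1}(0)$ deformation retracts onto $\{0\}\times\rho\Sp^{c-1}$, so (a) applies when $g$ is null-homotopic. Conversely, if a sufficiently close approximation of $G$ has no zero on $\{0\}\times\B(0,\rho)$, then it provides a null-homotopy of $g$.
\end{proof}

\section{Examples}

The first two examples satisfy the degree condition. The other two are robust without it.

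\begin{example}[real-valued functions and degenerate equations]
Every problem with real-valued $h$ is robust. So is the minimization of an lLc function over $\R^n$ subject to smooth equations whose Jacobian is surjective on a dense subset of the feasible set. The problem $\cC$ is robust as well.
\end{example}
\begin{proof}[Detail]
In the first case, $q=0$ and $Z=\ri X$, and we recover \cite[Thm.~2.4(a)]{Roy}. In the second case, points with a surjective Jacobian are crossing points of degree $\pm1$. This covers $x_1x_2=0$, for which the usual qualification fails at the origin. The function $t\mapsto t^3$ has degree one.
\end{proof}

\begin{example}[inverse problems for neural networks]
The inverse problem of \cite[Sec.~5]{Roy} is robust when its set of inputs $\hat X$ is convex.
\end{example}
\begin{proof}[Detail]
That problem minimizes a real-valued convex function of the network outputs over inputs $x_0\in\hat X$ and layer variables. Each network contributes equations $G_k(A_kx_{k-1}+b_k)-x_k=0$ with lLc $G_k$. For fixed $x_0\in\ri\hat X$, the left-hand sides form a triangular homeomorphism in the layer variables, which has degree $\pm1$. The feasible set is the graph of a continuous mapping on $\hat X$, so the degree condition holds. Weak consistency therefore extends to admissible approximations that change $\hat X$ or destroy the feed-forward structure.
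\end{proof}

\begin{example}[three copies and four copies]\label{e:hopf}
Let $H:\R^4\to\R^3$ be given by
\[
H(x)=\big(2x_1x_3+2x_2x_4,\ \ 2x_2x_3-2x_1x_4,\ \ x_1^2+x_2^2-x_3^2-x_4^2\big).
\]
Then $[H]$, $2[H]$, and $3[H]$ are robust, but $4[H]$ is not.
\end{example}
\begin{proof}[Detail]
One has $\|H(x)\|=\|x\|^2$, and the sphere mapping of $H$ is the Hopf mapping. Since $\nabla H(0)=0$, each $H^{\times s}$ is its own reduced mapping. Its sphere mapping has stable class $\eta^s$, which is nonzero for $s\le3$ by (T3). For $s=4$, the sphere mapping belongs to $\pi_{15}(\Sp^{11})$, which is trivial by (T1) and (T3). Theorem \ref{t:exact} and Proposition \ref{p:test} give the claim.
\end{proof}

\begin{example}[linear and cubic equations]
With $H=(H_1,H_2,H_3)$ as above, let $G=(H_1^2-H_2^2,\,2H_1H_2,\,H_3)$. The system $G(x)=0$, $t=0$ is robust, but the system $G(x)=0$, $t^3=0$ is not.
\end{example}
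\begin{proof}[Detail]
The sphere mapping of $G$ is the Hopf mapping followed by a mapping of degree two. It is thus four times a generator of $\pi_3(\Sp^2)\cong\mathbb Z$, and its suspension vanishes in $\pi_4(\Sp^3)\cong\mathbb Z/2$. The first system has reduced mapping $G$, whereas the second is its own reduced mapping. In both systems, the origin is an inessential zero of $E$. Hence, Proposition \ref{p:basic}(b) is not necessary for robustness, and the reduction in Theorem \ref{t:exact} cannot be omitted.
\end{proof}

\section{Separable Problems}

A class of problems is \emph{separable} if it is closed under $\oplus$. The problems satisfying the degree condition form such a class. Indeed, a sum has equality mapping $E_1\times E_2$ and strictly feasible set $Z_1\times Z_2$, and local degrees multiply.

We call $\cP$ \emph{tame} if the points near which $Z$ is a $C^1$ submanifold of $M$, of any dimension, are dense in $Z$. This holds for arbitrary $X$ and $h$ when $F$ is semialgebraic, definable in an o-minimal structure, or real analytic, because $E^{-1}(0)$ then has a locally finite $C^1$ stratification \cite{DM}. For tame problems, robustness of many copies is governed by powers in the stable homotopy ring.

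\begin{proposition}[powers]\label{p:powers}
Let $G$ be in normal form. Unless $c=q$ and its sphere mapping has nonzero degree, the origin is an inessential zero of $G^{\times s}$ for all large $s$.
\end{proposition}
\begin{proof}
The case $c=0$ is immediate. If $0<c<q$, or if $c=q$ and the degree is zero, then the sphere mapping $g$ is null-homotopic. If $c>q$, then (T2) applies to its stable class. In all cases, some join power $g^{*k}$ has stable class zero. For $s>k$,
\[
g^{*s}=\big({\rm id}*g^{*(s-k)}\big)\circ\big(g^{*k}*{\rm id}_{\Sp^{c(s-k)-1}}\big).
\]
The factor on the right is the $c(s-k)$-fold suspension of $g^{*k}$ and is null-homotopic for large $s$. Proposition \ref{p:test}(b), applied to $G^{\times s}$, completes the proof.
\end{proof}

\begin{theorem}[necessity of the degree condition]\label{t:degree}
For a tame problem $\cP$, the following are equivalent:
\begin{enumerate}
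\item[\rm(a)] $\cP$ satisfies the degree condition.
\item[\rm(b)] $s\cP\oplus k\cC$ is robust for all $s\ge1$ and $k\ge0$.
\end{enumerate}
If $F$ is smooth, then they are also equivalent to:
\begin{enumerate}
\item[\rm(c)] $s\cP$ is robust for all $s\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By separability and Proposition \ref{p:basic}, (a) implies (b) and (c). For the converses, suppose that $\cP$ is robust and violates (a). Since $Z$ is $\phi$-dense, there is a nonempty relatively open $W\subset Z$ without crossing points. In particular, $q\ge1$. Choose $\bar x\in W$ near which $Z$ is a $C^1$ submanifold, say of codimension $c$ in $M$. If $F$ is smooth, we also arrange that $\bar x\in Z^\star$.

Locally, $Z$ is a graph over its tangent space. Thus, there are smooth coordinates $(a,w)$ centered at $\bar x$, with $a$ affine and $w\in\R^c$, in which $Z=\{w=0\}$. In these coordinates, $E$ is in normal form, and $\{a=0\}$ is a piece of an affine subspace. Since $\bar x$ is not a crossing point,
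\begin{equation}\label{eq:nocross}
c\ne q\quad\text{or}\quad E(0,\cdot)\text{ has local degree zero}.
\end{equation}

First, we show that (b) fails. By Proposition \ref{p:powers}, there is $s$ such that $(\bar x,\dots,\bar x)$ is an inessential zero of $E^{\times s}$. Proposition \ref{p:remove} provides a neighborhood $V$ of this point and mappings $R^\nu:M^s\to\R^{sq}$ such that $E^{\times s}+R^\nu$ has no zero in $V$. They have a common Lipschitz constant $\kappa$ and satisfy $\|R^\nu\|\le\epsilon_\nu$ for positive $\epsilon_\nu\to0$. With $k=sq$, perturb the equations of $s\cP\oplus k\cC$ to
\[
E^{\times s}(x)+\epsilon_\nu^{1/2}\,t=0,\qquad t_i^3-\epsilon_\nu^{-3/2}R_i^\nu(x)^3=0,\quad i=1,\dots,k.
\]
The function $\epsilon_\nu^{-3/2}(R_i^\nu)^3$ is bounded by $\epsilon_\nu^{3/2}$ and has Lipschitz constant $3\kappa\epsilon_\nu^{1/2}$, so the perturbations are Lipschitz small. The cubic equations force $\epsilon_\nu^{1/2}t=R^\nu(x)$. Hence, no solution has $x\in V$, and (b) fails by \eqref{eq:obstruct}.

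Second, suppose that $F$ is smooth. Let $r$ and $E=(E',E'')$ be as in the definition of a reduced mapping. We have $r<q$, since otherwise $\bar x$ would be a crossing point. Because $E'$ vanishes on $Z$, one has $\nabla_aE'(\bar x)=0$, and so $\nabla_wE'(\bar x)$ has rank $r$. We can therefore select $c-r$ components $b$ of $w$ such that $(u,a,b)$, with $u=E'$, are local coordinates. The manifold $Z$ is contained in $\{u=0,\,b=0\}$ and has the same dimension, so the two coincide near $\bar x$. Consequently, the reduced mapping $\widehat E(a,b)=E''(0,a,b)$ is in normal form, with $c-r$ and $q-r$ in place of $c$ and $q$.

If $c=q$, then the homotopy $(u,b)\mapsto(u,E''(\tau u,0,b))$, $\tau\in[0,1]$, vanishes only at the origin. Together with \eqref{eq:nocross}, it shows that $\widehat E(0,\cdot)$ has local degree zero. Thus, Proposition \ref{p:powers} applies to $\widehat E$ in all cases, and $\widehat E^{\times s}$ has an inessential zero at the origin for large $s$. This product is a reduced mapping of $s\cP$ at $(\bar x,\dots,\bar x)$. By Theorem \ref{t:exact}, (c) fails.
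\end{proof}

\begin{corollary}[weakest separable condition]\label{c:weakest}
Among tame problems with smooth $F$, those satisfying the degree condition form the largest separable class of robust problems. Among all tame problems, those satisfying the degree condition form the largest separable class of robust problems that contains $\cC$.
\end{corollary}
\begin{proof}
Every member of a competing class satisfies (c), respectively (b), in Theorem \ref{t:degree}.
\end{proof}

We do not know whether $\cC$ can be omitted in the nonsmooth case. Tameness cannot be omitted. The following construction plays two primes against each other, as Pontryagin did for the dimension of a product \cite{Pon}.

\begin{theorem}[no weakest condition without tameness]\label{t:wild}
For each prime $p$, there is a $C^\infty$ mapping $F_p:\R^5\to\R^3$ such that $s[F_p]\oplus k\cC$ is robust for all $s\geq 1$ and $k\geq 0$, while $[F_p]\oplus[F_{p'}]$ is not robust for $p\ne p'$. Thus, among problems with $C^\infty$ mappings there is no largest separable class of robust problems, whether or not it is required to contain $\cC$.
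\end{theorem}
\begin{proof}
Let $Y=Y_p$ be obtained by attaching a disk to a circle along a mapping of degree $p$. Collapsing the circle gives $\pi:Y\to\Sp^2$, which is an isomorphism on $H_2(\,\cdot\,;\mathbb Z/p)$. As a compact two-dimensional polyhedron, $Y$ embeds in $\R^5$. Place it in $\{1\}\times\R^5$ and form the cone $K=K_p=\{ty\mid t\in[0,1],\,y\in Y\}$, which is an absolute retract. Extend $\pi$ to $K\to\R^3$ by $\pi(ty)=t\pi(y)$.

We first construct a mapping into $K$. Say that a continuous $\Theta:\R^5\to K$ \emph{wraps} in an open ball $B$ if there is a continuous $\psi:Y\to B$ such that $\Theta\circ\psi$ avoids $0$ and is homotopic in $K\setminus\{0\}$ to the inclusion of $Y$. This is an open condition in the complete space $C(\R^5,K)$ with the uniform metric. Let $B'$ be the closed concentric ball of half the radius. Then
\[
\mathcal U_B=\big\{\Theta\ \big|\ 0\notin\Theta(B')\ \text{ or }\ \Theta\text{ wraps in }B\big\}
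\]
is open. To see that it is dense, suppose that $\Theta(x)=0$ for some $x\in B'$. Given $\epsilon\in(0,1)$, take a closed ball $D\subset B$ around $x$ with $\Theta(D)\subset\epsilon K$, and an embedding $\psi$ of $Y$ into its interior. Keep the values of $\Theta$ on the boundary of $D$, prescribe the value $\epsilon y$ at $\psi(y)$, and extend to a mapping $D\to\epsilon K$. The result wraps in $B$ and differs from $\Theta$ by at most the diameter of $\epsilon K$.

The same modification of the zero mapping shows that some $\Theta$ wraps in the unit ball. By Baire's theorem, there is $\Theta_p$ that wraps in the unit ball and belongs to $\mathcal U_B$ for all balls with rational center and radius. The set $Z_p=\Theta_p^{-1}(0)$ is nonempty, because $Y$ cannot be contracted in $K\setminus\{0\}$. Moreover, $\Theta_p$ wraps in every open ball that meets $Z_p$.

Next, we smooth $G_p=\pi\circ\Theta_p$. Choose nonnegative $C^\infty$ functions $\lambda_j$ with compact supports outside $Z_p$, and vectors $v_j\in\R^3$, such that the sets $\{\lambda_j>0\}$ cover $\R^5\setminus Z_p$ and $\langle v_j,G_p\rangle>0$ on the support of $\lambda_j$. After scaling, all derivatives of $\lambda_jv_j$ up to order $j$ are bounded by $2^{-j}$. Then $F_p=\sum_j\lambda_jv_j$ is $C^\infty$, it vanishes on $Z_p$ together with its Jacobian, and $\langle F_p,G_p\rangle>0$ elsewhere. All convex combinations of $F_p$ and $G_p$ have zero set $Z_p$.

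Consider a zero of $F_p^{\times s}$ and small open balls $B_1,\dots,B_s$ around its components. Choose $\psi_j:Y\to B_j$ as in the definition of wrapping and extend it to $K$ by convexity of $B_j$. The mapping of pairs
\[
F_p\circ\psi_j:(K,Y)\to(\R^3,\R^3\setminus\{0\})
\]
is an isomorphism on $H_3(\,\cdot\,;\mathbb Z/p)$. Likewise, $t\mapsto t^3$, as a mapping $([-\epsilon,\epsilon],\{\pm\epsilon\})\to(\R,\R\setminus\{0\})$, is an isomorphism on $H_1$. By the K\"unneth theorem, the product of these $s+k$ mappings of pairs is nonzero in homology. Any sufficiently close mapping is homotopic to it as a mapping of pairs and must therefore have a zero. Hence, all zeros of the equality mapping of $s[F_p]\oplus k\cC$ are essential, and this problem is robust by Proposition \ref{p:basic}.

Finally, let $p\ne p'$. The space $(K_p\times K_{p'})\setminus\{0\}$ deformation retracts onto the join $Y_p*Y_{p'}$. This join is simply connected. It is also acyclic, because the only nonzero reduced integral homology groups of its two factors are $\mathbb Z/p$ and $\mathbb Z/p'$. Thus, it is contractible. Away from its zero set, $G_p\times G_{p'}$ factors through $(K_p\times K_{p'})\setminus\{0\}$ and is therefore null-homotopic in $\R^6\setminus\{0\}$. The same then holds for $F_p\times F_{p'}$. By Proposition \ref{p:test}(a), all its zeros are inessential. Its Jacobian vanishes at these zeros, so it is its own reduced mapping, and Theorem \ref{t:exact} shows that $[F_p]\oplus[F_{p'}]$ is not robust.
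\end{proof}

\section{Thresholds for Quadratic Equations}

Example \ref{e:hopf} leaves open whether a fixed number of copies suffices in Theorem \ref{t:degree}(c), and whether robustness can be lost through errors in the coefficients alone. The next result settles both questions.

\begin{theorem}[every threshold occurs]\label{t:quad}
For each $s\in\N$, there is a polynomial mapping $Q$ of degree two, with $Q^{-1}(0)=\{0\}$, such that
\begin{enumerate}
\item[\rm(a)] $j[Q]$ is robust for $j=1,\dots,s$;
\item[\rm(b)] there are affine mappings $A^\nu$, with coefficients tending to zero, such that $Q^{\times(s+1)}+A^\nu$ has no zero for any $\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
We proceed in four steps.

\emph{Step 1: a stable class.} Choose an odd prime $p>s(s+1)$ and $\beta_1$ as in (T4). By (T2), there is a largest $N$ with $\beta_1^N\ne0$, and $N\ge p-1\ge s(s+1)$. With $k=\lfloor N/s\rfloor$, we have $ks\le N<ks+s<k(s+1)$. Hence, $\alpha=\beta_1^k$ has order $p$ and satisfies $\alpha^s\ne0$ and $\alpha^{s+1}=0$. Say that $\alpha\in\pi_d^{\rm st}$.

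\emph{Step 2: a homogeneous representative.} We double the class to make it algebraic, a familiar device in real algebraic geometry; cf.\ \cite[Chap.~13]{BCR}. Choose $q\ge d+3$ such that $c=q+d$ is even. By (T1), $\alpha$ has a representative $\Sp^{c-1}\to\Sp^{q-1}$ that is constant outside a small cap. Repeating its values on the antipodal cap gives an even mapping $g$. Its class is $2\alpha$, because the antipodal mapping of $\Sp^{c-1}$ has degree one. Approximate $g$ to within $1/2$ by a polynomial mapping, take the even part, and homogenize with powers of $\|\xi\|^2$. We obtain a homogeneous polynomial mapping $G:\R^c\to\R^q$, of degree $e_0\geq2$, that vanishes only at the origin and whose sphere mapping is homotopic to $g$.

Since $p$ is odd, $(2\alpha)^j\ne0$ for $j\le s$, so $g^{*j}$ is not null-homotopic. In contrast, $g^{*(s+1)}$ is null-homotopic by (T1), because $(2\alpha)^{s+1}=0$ and $(s+1)q-1\ge(s+1)d+2$.

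\emph{Step 3: removal by terms of lower degree.} Let $n=(s+1)c$ and $\overline G=G^{\times(s+1)}$, a mapping of $x=(\xi_1,\dots,\xi_{s+1})\in\R^n$. By Step 2, there is a continuous $\Gamma$ without zeros that equals $\overline G$ for $\|x\|\ge1$. Set $\mu=\inf\|\Gamma\|>0$. The functions $1/(1+\|x\|^2)$ and $x_i/(1+\|x\|^2)$ separate the points of $\R^n\cup\{\infty\}$. The Stone--Weierstrass theorem thus provides $r\in\N$ and a polynomial mapping $R$ of degree at most $2r$ such that
\[
\|R/\omega-(\Gamma-\overline G)\|\le\mu/3\ \text{ on }\R^n,\qquad\text{where }\omega(x)=(1+\|x\|^2)^r.
\]
Define $H(\xi)=\kappa\|\xi\|^{2r+2}G(\xi)$ and $\overline H=H^{\times(s+1)}$, with $\kappa>0$ so small that $\|\overline H\|\le\mu/3$ on the unit ball. There, $\|\overline H/\omega+\Gamma\|\ge2\mu/3$. Outside the unit ball, each block of $\overline H/\omega+\Gamma$ equals the corresponding block of $\overline G$ times a number that is at least one, so the norm is at least $\mu$. It follows that $\overline H+\omega\overline G+R$ has no zero in $\R^n$.

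The mapping $H$ is homogeneous of degree $e=e_0+2r+2$ and has the same sphere mapping as $G$. In multi-index notation, $\omega\overline G+R=\sum_{|\gamma|<e}v_\gamma x^\gamma$. Replacing $x$ by $x/\tau$ and multiplying by $\tau^e$, we find that
\begin{equation}\label{eq:nozero}
\overline H(x)+\sum\nolimits_{|\gamma|<e}\tau^{e-|\gamma|}v_\gamma x^\gamma\ne0\qquad\text{for all }x\in\R^n,\ \tau>0.
\end{equation}

\emph{Step 4: quadratic lifting.} The variables of $Q$ are $\xi\in\R^c$, $a\in\R^n$, and a vector $u$ with one entry for each monomial in $(\xi,a)$ of degree $2,\dots,e$. Factor each such monomial as one variable times a monomial of degree one less. This gives quadratic equations $w(\xi,a,u)=0$, one for each entry of $u$, which hold exactly when $u$ lists the values of the monomials. Let $\ell$ be a linear mapping with $\ell(u)=H(\xi)$ in that case, and set
\[
Q(\xi,a,u)=\big(a,\ w(\xi,a,u),\ \ell(u)\big).
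\]
The origin is its only zero. The change of variables $(\xi,a,u)\mapsto(\xi,a,w)$ is triangular and hence a diffeomorphism. Since $\nabla H(0)=0$, it exhibits $H^{\times j}$ as a reduced mapping of $j[Q]$. Step 2, Proposition \ref{p:test}(b), and Theorem \ref{t:exact} yield (a).

For (b), let $\delta>0$ and $\tau=\delta^e$, and write $x=(\xi_1,\dots,\xi_{s+1})$ as before. In the $j$th copy of $Q$, replace $a_j=0$ by $a_j-\delta x=0$, keep the equations $w=0$, and add to $\ell(u_j)$ the $j$th block of
\[
\sum\nolimits_{|\gamma|<e}\tau^{e-|\gamma|}\delta^{-|\gamma|}\,v_\gamma\,\langle a_j^\gamma\rangle.
\]
Here, $\langle a_j^\gamma\rangle$ is $1$ if $|\gamma|=0$, a component of $a_j$ if $|\gamma|=1$, and otherwise the entry of $u_j$ that represents $a_j^\gamma$. These changes are affine. Their coefficients tend to zero with $\delta$, because $e(e-|\gamma|)-|\gamma|\ge1$. At a solution of the perturbed system, $\langle a_j^\gamma\rangle=\delta^{|\gamma|}x^\gamma$ and $\ell(u_j)=H(\xi_j)$, which contradicts \eqref{eq:nozero}.
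\end{proof}

\section{Rates for Many Copies}

For a system of polynomial equations, Theorem \ref{t:degree} and the next proposition leave only two possibilities. Either some finite number of copies is not robust, or every number of copies obeys one and the same H\"older estimate.

\begin{proposition}[uniform error estimate]
Suppose that $F:\R^n\to\R^m$ is lLc and semialgebraic, $[F]$ satisfies the degree condition, and $\rho\in[0,\infty)$. Then there are $\sigma,\bar\epsilon>0$ with the following property for all $s\in\N$ and $\epsilon\in(0,\bar\epsilon]$. If $G=(G_1,\dots,G_s):\R^{sn}\to\R^{sm}$ is continuous and
\[
\|G_j(x_1,\dots,x_s)-F(x_j)\|\le\epsilon\quad\text{for all }j\text{ and all }x_1,\dots,x_s\in\B(0,\rho+1),
\]
then, for any $\bar x_1,\dots,\bar x_s\in F^{-1}(0)\cap\B(0,\rho)$, the mapping $G$ has a zero with $\max_j\|x_j-\bar x_j\|\le\epsilon^\sigma$.
\end{proposition}
\begin{proof}
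We may assume that $Z_\rho=F^{-1}(0)\cap\B(0,\rho)$ is nonempty. Let $B$ be the unit ball of $\R^m$. The affine mappings $D:\R^m\to\R^n$ for which $F\circ D$ has no zero on $\Sp^{m-1}$ form an open semialgebraic set. It has finitely many connected components, each semialgebraic \cite[Thm.~2.4.5]{BCR}, and the degree of $F\circ D$ on $B$ is constant on each of them. Hence, the set $\mathcal D$ of those $D$ with nonzero degree is semialgebraic. So is the function
\[
\mu(r)=\inf_{\bar x\in Z_\rho}\ \sup\Big\{\min_{\Sp^{m-1}}\|F\circ D\|\ \Big|\ D\in\mathcal D,\ D(B)\subset\B(\bar x,r)\Big\},\qquad r\in(0,1].
\]
It is positive, because $Z_\rho$ is covered by finitely many balls of radius $r/2$ centered at crossing points. By \cite[Prop.~2.6.1]{BCR}, there are $N\in\N$ and $\bar r\in(0,1]$ such that $\mu(r)>r^N$ for $r\in(0,\bar r]$.

Set $\sigma=1/N$ and $\bar\epsilon=\bar r^N$. For each $j$, choose $D_j\in\mathcal D$ with $D_j(B)\subset\B(\bar x_j,\epsilon^\sigma)$ and $\|F\circ D_j\|>\epsilon$ on $\Sp^{m-1}$, and let $D=D_1\times\dots\times D_s$. The linear homotopy between $F^{\times s}\circ D$ and $G\circ D$ has no zero on the boundary of $B^s$. Therefore, the degree of $G\circ D$ is a product of nonzero integers, and $G$ has a zero in $D(B^s)$.
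\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Bor} K.~Borsuk. \emph{Theory of Retracts}. PWN, 1967.
\bibitem{BH} J.~V.~Burke and T.~Hoheisel. Epi-convergent smoothing with applications to convex composite functions. \emph{SIAM J. Optim.}, 23:1457--1479, 2013.
\bibitem{Cla} F.~H.~Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{OR} W.~de Oliveira and J.~O.~Royset. Composite optimization using local models and global approximations. arXiv:2602.11594, 2026.
\bibitem{DR} J.~Deride and J.~O.~Royset. Approximations of Rockafellians, Lagrangians, and dual functions. arXiv:2404.18097, 2024.
\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{Fort} M.~K.~Fort, Jr. Essential and non essential fixed points. \emph{Amer. J. Math.}, 72:315--322, 1950.
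\bibitem{FK1} P.~Franek and M.~Kr\v{c}\'al. Robust satisfiability of systems of equations. \emph{J. ACM}, 62(4), 2015. arXiv:1402.0858.
\bibitem{FK2} P.~Franek and M.~Kr\v{c}\'al. Persistence of zero sets. \emph{Homology Homotopy Appl.}, 19(2), 2017. arXiv:1507.04310.
\bibitem{FRZ} P.~Franek, S.~Ratschan, and P.~Zgliczynski. Quasi-decidability of a fragment of the first-order theory of real numbers. \emph{J. Automat. Reason.}, 57:157--185, 2016.
\bibitem{GJR} J.~Guddat, H.~Th.~Jongen, and J.~R\"uckmann. On stability and stationary points in nonlinear optimization. \emph{J. Austral. Math. Soc. Ser. B}, 28:36--56, 1986.
\bibitem{Hat} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{Hol} W.~Holszty\'nski. On the product and composition of universal mappings of manifolds into cubes. \emph{Proc. Amer. Math. Soc.}, 58:311--314, 1976.
\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
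\bibitem{LR} C.-N.~Lee and D.~C.~Ravenel. On the nilpotence order of $\beta_1$. \emph{Math. Proc. Cambridge Philos. Soc.}, 115:483--488, 1994.
\bibitem{LC} H.~Li and Y.~Cui. Variational theory and algorithms for a class of asymptotically approachable nonconvex problems. arXiv:2307.00780, 2023.
\bibitem{Mer} J.-F.~Mertens. Stable equilibria---a reformulation, Part II. \emph{Math. Oper. Res.}, 16:694--753, 1991.
\bibitem{Nis} G.~Nishida. The nilpotency of elements of the stable homotopy groups of spheres. \emph{J. Math. Soc. Japan}, 25:707--732, 1973.
\bibitem{Pon} L.~Pontryagin. Sur une hypoth\`ese fondamentale de la th\'eorie de la dimension. \emph{C. R. Acad. Sci. Paris}, 190:1105--1107, 1930.
\bibitem{Rob} S.~M.~Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. \emph{SIAM J. Numer. Anal.}, 13:497--513, 1976.
\bibitem{RW} R.~T.~Rockafellar and R.~J-B~Wets. \emph{Variational Analysis}. Springer, 1998.
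\bibitem{Roy} J.~O.~Royset. Consistent approximations in composite optimization. \emph{Math. Program.}, 201:339--372, 2023. arXiv:2201.05250.
\bibitem{Toda59} H.~Toda. $p$-primary components of homotopy groups IV: Compositions and toric constructions. \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A}, 32:297--332, 1959.
\bibitem{Toda62} H.~Toda. \emph{Composition Methods in Homotopy Groups of Spheres}. Princeton University Press, 1962.
\end{thebibliography}

\end{document}
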